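# Fair Bilateral Trade Against an Arbitrary Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair online bilateral trade, a platform posts prices to a seller and a buyer and is rewarded with an inequality-averse mean of their utilities. Under accept/reject feedback, sublinear regret was known only for i.i.d. valuations with the seller independent of the buyer. We determine the minimax regret for arbitrary valuations, up to a factor $\ln T$, when the platform may post two budget-balanced prices. For the minimum of the two utilities, the rate is $T^{5/7}$. For the Hölder mean of order $-\theta$, it is $\min\{(1+\theta)^{1/3}T^{2/3},T^{5/7}\}$, uniformly in $\theta\in[0,\infty]$. For the Nash product in which the weaker party has bargaining power $\alpha$, it is $T^{3/(4+\alpha)}$. The upper bounds use one bit of feedback and hold against an unrestricted adaptive adversary. The lower bounds hold even with two bits and i.i.d. valuations of bounded density.

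## 1 Introduction

The gain from trade measures the surplus created by a transaction but ignores how it is divided. A price that leaves nothing to the seller scores as well as one that splits the surplus evenly. Bachoc et al. [2024] therefore introduced *fair* online bilateral trade, in which the platform is rewarded with the smaller of the two utilities. Bachoc, Colomboni, and Kaufmann [2026] then derived a family of such objectives from fairness axioms, ranging from the Rawlsian minimum to the Nash product.

Both works obtain regret of order $T^{2/3}$, up to logarithms, when valuations are i.i.d. over time and the seller is independent of the buyer. Independence is restrictive, since the two agents value the same good. Without it, every algorithm that posts a single price suffers linear regret for the Rawlsian objective [Bachoc et al., 2024, Theorem 1]. To our knowledge, no positive result under accept/reject feedback has been given for correlated or adversarial valuations.

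We settle both cases for budget-balanced posted prices. Our starting point is the work of Cesa-Bianchi et al. [2023] on the ordinary gain from trade. They show that, with two prices and a smoothed adversary, the minimax regret has order $T^{3/4}$.

> **Learning protocol.** For $t=1,\dots,T$:
> 1. The adversary, who knows all earlier rounds, secretly picks $(s_t,b_t)\in[0,1]^2$.
> 2. The learner offers $p_t$ to the seller and $q_t$ to the buyer, where $(p_t,q_t)\in\mathcal U=\{(p,q)\in[0,1]^2:p\le q\}$.
> 3. The learner earns $W\big((p_t-s_t)_+,(b_t-q_t)_+\big)$ but does not see it.
> 4. The learner receives feedback.

The constraint $p_t\le q_t$ means that no trade is ever subsidized. The objective $W$ is known, vanishes when either argument is zero, and belongs to one of two families.

- **Rawls-to-Nash means.** For $\theta\in(0,\infty)$, let $M_\theta(x,y)=\big((x^{-\theta}+y^{-\theta})/2\big)^{-1/\theta}$. The endpoints are $M_0=\sqrt{xy}$ and $M_\infty=\min\{x,y\}$.
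- **Asymmetric Nash products** [Kalai, 1977]. For $\alpha\in(0,\frac12]$, let $N_\alpha(x,y)=x^\alpha y^{1-\alpha}$. The case $\alpha>\frac12$ reduces to this one through $(s,b,p,q)\mapsto(1-b,1-s,1-q,1-p)$.

Write $f_t(p)=W((p-s_t)_+,(b_t-p)_+)$. Since $W$ is nondecreasing, some best fixed pair of prices lies on the diagonal. The regret is thus
$$
R_T=\mathbb E\Big[\max_{p\in[0,1]}\sum_{t=1}^T f_t(p)-\sum_{t=1}^T W\big((p_t-s_t)_+,(b_t-q_t)_+\big)\Big].
$$
We study two kinds of feedback.

- **Two-bit feedback** reveals $\mathbb I\{s_t\le p_t\}$ and $\mathbb I\{q_t\le b_t\}$.
- **One-bit feedback** reveals only their product.

### 1.1 Overview of results

Define
$$
r_T(M_\theta)=\min\big\{(1+\theta)^{1/3}T^{2/3},\,T^{5/7}\big\},\qquad r_T(N_\alpha)=T^{3/(4+\alpha)}.
$$

| Objective | Single price | Two prices |
|---|---|---|
| Rawlsian, $M_\infty$ | $\Theta(T)$ | $\widetilde\Theta(T^{5/7})$ |
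| $M_\theta$, $0\le\theta<\infty$ | $\Theta(T)$ | $\widetilde\Theta(\min\{(1+\theta)^{1/3}T^{2/3},T^{5/7}\})$ |
| $N_\alpha$, $0<\alpha\le\frac12$ | $\Theta(T)$ | $\widetilde\Theta(T^{3/(4+\alpha)})$ |

*Table 1. Minimax regret under either feedback. The hidden factors do not depend on $\theta$ or $\alpha$. The top-left entry was proved by Bachoc et al. [2024] using distributions with atoms.*

- With two bits, every algorithm has regret $\Omega(r_T(W))$ against some i.i.d. adversary of density at most $5$ (Theorem 1).
- With one bit, regret $O(r_T(W)\ln T)$ is achievable against every adaptive adversary (Theorem 2).

Three consequences deserve mention. First, a second price makes fair trade learnable with no assumption on the valuations. This fails for the ordinary gain from trade [Cesa-Bianchi et al., 2021; Azar et al., 2024]. Second, correlation raises the Rawlsian exponent from $2/3$ to $5/7$, while the exponent remains $2/3$ for each fixed finite $\theta$. Third, every exponent in $[2/3,3/4)$ is the minimax exponent of a classical bargaining objective.

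### 1.2 Technical challenges and our techniques

**Hiding the best price.** The lower bound of Cesa-Bianchi et al. [2023] perturbs the joint density by a checkerboard that preserves both marginals. The perturbation moves the optimal price, yet it is visible only from a small region of costly price pairs. Because many disjoint regions are possible, the learner must pay to inspect each of them. The authors call this structure *multi-apple tasting*.

We use the same mechanism, with a shape that depends on $W$. For $N_\alpha$, a checkerboard of width $\delta$ changes the feedback by $\delta$ and the reward by $\delta^{1+\alpha}$. The Rawlsian reward averages trade probabilities along an anti-diagonal, so there we rotate the perturbation by $45^\circ$. Bounded density then limits its height to $\delta^2$. Inspecting $1/\delta$ regions costs $\delta^{-5}$ and ignoring them costs $\delta^2T$, which balances at $T^{5/7}$.

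**The action space.** A matching algorithm must reach accuracy $\delta^2$ while closely monitoring only $O(1/\delta)$ prices. A fixed grid of that size has error $\delta$ against an arbitrary adversary, and gives only $T^{3/4}$ for the Rawlsian objective. We instead place the monitored prices at the quantiles of the learner's current distribution, and estimate an *upper envelope* of the reward. The envelope is loose only near the places where the reward bends, and its looseness averages to $O(\delta^2)$ under the learner's distribution.

**The feedback structure.** The envelope must be estimated from one bit and without subsidies. We build it as a linear combination of trade indicators at pairs in $\mathcal U$.

### 1.3 Additional related works

Regret in bilateral trade was first studied by Cesa-Bianchi et al. [2021]. Azar et al. [2024] estimate the gain from trade from one bit by randomizing two prices. Under global budget balance, the adversarial rate for the gain from trade is $T^{3/4}$ [Bernasconi et al., 2024; Chen et al., 2025]. The exponent $5/7$ appeared in the first of these papers as a lower bound that turned out not to be tight. Castiglioni et al. [2026] learn a multivariate distribution function on a grid from $\widetilde O(\varepsilon^{-3})$ one-bit queries, which also leads to $T^{3/4}$ rates. Lattimore [2022] constructs partial monitoring games with infinitely many outcomes that realize any exponent in $[1/2,1]$.

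Several of our tools come from earlier work.

- Lemma 1 is the Convolution Lemma of Bachoc et al. [2024] for $M_\infty$. Its kernel form for finite $\theta$ is due to Bachoc et al. [2026].
- Our algorithm separates exploration from exploitation as Blind-Exp3 does [Cesa-Bianchi et al., 2023]. Its weight update is in the style of Catoni [2012].
- Okoroafor et al. [2023] query the quantiles of multiplicative weights to estimate a distribution function.
- Optimistic surrogates that depend on the learner's distribution appear in bandit convex optimization [Bubeck et al., 2017].

## 2 Warm-up: fair gains as averages of trade indicators

Each objective $W$ is continuous, nondecreasing, concave, and homogeneous of degree one, with $W(x,y)\ge\min\{x,y\}$ and $W(1,1)=1$. Moreover, $M_\theta\le M_0$ for all $\theta$, and $M_\theta\le2\min\{x,y\}$ for $\theta\ge1$.

Fix $(s,b)\in[0,1]^2$. For real $p,u,v$, let
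$$
f(p)=W\big((p-s)_+,(b-p)_+\big),\qquad z(u,v)=\mathbb I\{s\le u\le v\le b\}.
$$
On $\mathcal U$, the function $z$ is the one-bit feedback. Outside $\mathcal U$, it is zero. To *query* a pair outside $\mathcal U$ therefore means to post any legal pair and record $0$.

### 2.1 An integral representation

**Lemma 1.** *There is a probability measure $\mu$ on $(0,1]^2$ whose distribution function is $W$. Hence, for $(p,q)\in\mathcal U$ and also for all real $p=q$,*
$$
W\big((p-s)_+,(b-q)_+\big)=\int z(p-x,q+y)\,d\mu(x,y).\tag{1}
$$
*If $W=M_\theta$ with $\theta<\infty$, then $\mu$ has density*
$$
\kappa(x,y)=\frac{(1+\theta)\,M_\theta(x,y)}{4xy\cosh^2\big(\frac\theta2\ln\frac xy\big)}.\tag{2}
$$
*If $W=M_\theta$ with $\theta\in[1,\infty]$, then $f$ is $2$-Lipschitz.*

*Proof.* For $M_\infty$, take the law of $(X,X)$ with $X$ uniform on $(0,1]$. For $N_\alpha$, take the product of the laws with distribution functions $x^\alpha$ and $y^{1-\alpha}$.

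For finite $\theta$, let $\omega=1/(1+(x/y)^\theta)$. Then
$$
\partial_xM_\theta=\frac{\omega M_\theta}{x},\qquad \partial_yM_\theta=\frac{(1-\omega)M_\theta}{y},\qquad \partial_y\omega=\frac{\theta\omega(1-\omega)}{y}.
$$
Thus $\partial_x\partial_yM_\theta=(1+\theta)\omega(1-\omega)M_\theta/(xy)=\kappa\ge0$. Integrating $\kappa$ over $[\tau,x]\times[\tau,y]$ and letting $\tau\to0$ gives $M_\theta(x,y)$.

Identity (1) holds because $z(p-x,q+y)=\mathbb I\{x\le p-s,\ y\le b-q\}$. For $1\le\theta<\infty$, both partial derivatives of $M_\theta$ lie in $[0,2]$, which gives the Lipschitz bound. For $\theta=\infty$ the bound is immediate. ∎

### 2.2 Regret due to discretization

Let $G=\{1/n,2/n,\dots,1\}$.

**Claim 1 (Rounding up).** *For $p\in[0,1]$, let $p^+$ be the smallest point of $G$ with $p^+\ge p$. Then $f(p)-f(p^+)\le W(1,1/n)$. This is at most $n^{-1/2}$ for every objective, and at most $2/n$ for $M_\theta$ with $\theta\ge1$.*

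*Proof.* Let $x=(p-s)_+$ and $y=(b-p)_+$. The function $W(x,\cdot)$ is concave and vanishes at $0$, so it is subadditive. Together with monotonicity, this gives
$$
f(p)\le W\big(x,(y-1/n)_+\big)+W(x,1/n)\le f(p^+)+W(1,1/n).
$$
The numerical bounds follow from $N_\alpha(1,y)\le\sqrt y$ and the inequalities for $M_\theta$ above. ∎

## 3 The lower bounds: two bits and two prices

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every objective $W$, horizon $T$, and algorithm with two-bit feedback, there is a density on $[0,1]^2$, bounded by $5$, such that i.i.d. valuations drawn from it force*
$$
R_T\ge c\,r_T(W).
$$
*If the algorithm always posts a single price, some such density forces $R_T\ge cT$.*

Section 3.1 builds the instances. Section 3.2 turns any collection of disjoint perturbations into a regret bound. Section 3.3 chooses the perturbations for each objective.

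### 3.1 A hard family of adversaries

Under the base law $\mathbb P^0$, the valuations $(S,B)$ are uniform on the band
$$
\{(s,b)\in[0,1]^2: 0\le b-s\le 0.4\},
$$
where the density equals $25/8$. Let $g(p,q)$ be the expected reward of $(p,q)$ under $\mathbb P^0$. All perturbations will be supported in the square
$$
Q=[0.4,0.5]\times[0.6,0.7],
$$
which lies inside the band.

**Claim 2 (Plateau and cost of exploration).** *The maximum $g^*$ of $g$ is attained at $(p,p)$ for every $p\in[0.4,0.6]$. If $(p,q)\in Q$, then $g^*-g(p,q)\ge1/120$, and each of the four feedback values has probability at least $1/64$ under $\mathbb P^0$.*

*Proof.* Let $d=q-p$. Then $g(p,q)$ is $25/8$ times the integral of $W$ over
$$
\{x,y\ge0:\ x+y\le0.4-d,\ x\le p,\ y\le1-q\}.
$$
The last two constraints are redundant when $p=q\in[0.4,0.6]$. This proves the first statement.

Since $W\ge\min$, we have $g^*\ge\frac{25}8\cdot\frac{0.4^3}{12}=\frac1{60}$. On $Q$ we have $d\in[0.1,0.3]$, so homogeneity gives $g(p,q)\le(3/4)^3g^*\le g^*/2$.

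Finally, each feedback event contains a right triangle in the band with legs of length at least $0.1$. The four triangles are
$$
\{s\le p,\ b\ge q,\ b-s\le0.4\},\quad\{p<s\le b<q\},\quad\{s\le b\le0.1\},\quad\{0.9\le s\le b\}.
$$
Each has probability at least $\frac{25}8\cdot\frac1{200}=\frac1{64}$. ∎

Call $\Phi:\mathbb R^2\to[0,\infty)$ a *bump* if it is $C^2$, vanishes outside $Q$, and satisfies $|\partial_s\partial_b\Phi|\le1$. Let $\mathbb P^\pm$ be the laws obtained by adding $\mp\partial_s\partial_b\Phi$ to the base density. The added term integrates to zero along every horizontal and vertical line. Thus $\mathbb P^\pm$ are probability laws with density at most $33/8<5$, and they have the same marginals as $\mathbb P^0$. Integration gives, for all real $u,v$,
$$
\mathbb P^\pm(S\le u,\,B\ge v)=\mathbb P^0(S\le u,\,B\ge v)\pm\Phi(u,v).\tag{3}
$$
In particular $\Phi\le1/100$, the area of $Q$.

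**Expected reward.** By (1) and (3), the expected reward under $\mathbb P^\pm$ is $g\pm\Delta$, where
$$
\Delta(p,q)=\int\Phi(p-x,q+y)\,d\mu(x,y)\ge0.
$$
Note that $\Delta(0.4,0.4)=0$, since $\Phi$ vanishes to the left of $Q$.

**Two-bit feedback.** Because the marginals are unchanged, (3) shows that each feedback probability at $(p,q)$ moves by exactly $\Phi(p,q)$ in absolute value. On $Q$, the perturbed probabilities are at least $\frac1{64}-\frac1{100}>\frac1{200}$. Bounding the KL divergence by the $\chi^2$ divergence, the laws of the feedback at any $(p,q)\in\mathcal U$ satisfy
$$
\mathrm{KL}\big(\mathbb P^0_{p,q}\,\big\|\,\mathbb P^\pm_{p,q}\big)\le800\,\Phi(p,q)^2.\tag{4}
$$

### 3.2 The multi-apple tasting argument

**Lemma 2.** *Let $\Phi_1,\dots,\Phi_K$ be bumps bounded by $h$, with the sets $\{\Phi_k>0\}$ pairwise disjoint. Suppose that, for each $k$, the associated function $\Delta_k$ satisfies $\Delta_k\le L\varepsilon$ on $\mathcal U$ and $\Delta_k(v_k,v_k)\ge\varepsilon$ for some $v_k\in[0.4,0.6]$. Then every algorithm has regret at least*
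$$
\min\Big\{\frac{\varepsilon T}4,\ \frac{K}{10^6L^2h^2}\Big\}
$$
*under $\mathbb P^0$ or one of the $2K$ perturbed laws. For single-price algorithms, the bound improves to $\varepsilon T/4$.*

*Proof.* Let $n_Q$ be the expected number of rounds with $(p_t,q_t)\in Q$ under $\mathbb P^0$. If $n_Q>K/(80Lh)^2$, then Claim 2 shows that the regret under $\mathbb P^0$ is at least $n_Q/120\ge K/(10^6L^2h^2)$.

Assume now that $n_Q\le K/(80Lh)^2$. This covers single-price algorithms, for which $n_Q=0$. By disjointness, some set $\{\Phi_k>0\}$ is visited at most $(80Lh)^{-2}$ times in expectation under $\mathbb P^0$. Consider the two laws $\mathbb P^\pm$ associated with this $\Phi_k$.

By (4) and the chain rule, the KL divergence between the laws of the whole interaction under $\mathbb P^0$ and $\mathbb P^\pm$ is at most
$$
\frac{800h^2}{(80Lh)^2}=\frac1{8L^2}.
$$
Pinsker's inequality bounds each total variation distance by $1/(4L)$. The interactions under $\mathbb P^+$ and $\mathbb P^-$ are therefore within distance $1/(2L)$.

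Let $Y=\sum_t\Delta_k(p_t,q_t)\in[0,L\varepsilon T]$. Compare the learner with the price $v_k$ under $\mathbb P^+$, and with the price $0.4$ under $\mathbb P^-$. Both prices maximize $g$, so the two regrets satisfy
$$
R_T^+\ge\varepsilon T-\mathbb E^+[Y],\qquad R_T^-\ge\mathbb E^-[Y].
$$
Their sum is at least $\varepsilon T-L\varepsilon T/(2L)=\varepsilon T/2$. ∎

### 3.3 Fitting the perturbations to the objective

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let
$$
c_0=\frac1{800\max\{\|\psi''\|_\infty,\|\psi'\|_\infty^2\}}.
$$

**Rawls-to-Nash means.** Take an integer $1\le K\le1+\theta$ and a height $h\le c_0/K^2$. Let $\delta=1/(40K)$ and $v_k=0.525+(2k-1)\delta$ for $k=1,\dots,K$. In the coordinates $m=(s+b)/2$ and $r=(b-s)/2$, define
$$
\Phi_k(s,b)=h\,\psi\Big(\frac{m-v_k}\delta\Big)\,\psi\big(40(r-0.1)\big).
$$
The sets $\{\Phi_k>0\}$ are disjoint and lie in $\{|m-0.55|\le\frac1{40},\ |r-0.1|\le\frac1{40}\}\subseteq Q$. Since $\partial_s\partial_b=(\partial_m^2-\partial_r^2)/4$, we have
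$$
|\partial_s\partial_b\Phi_k|\le800K^2h\|\psi''\|_\infty\le1.
$$
Thus each $\Phi_k$ is a bump. Also $\Delta_k\le h$, because $\mu$ is a probability measure.

For the lower bound on $\Delta_k$, observe that $\Phi_k(v_k-x,v_k+y)=h$ on
$$
A=\Big\{(x,y):\ |x-0.1|\le\frac1{160},\ |y-x|\le\frac1{80(1+\theta)}\Big\}.
$$
If $\theta=\infty$, then $A$ is a diagonal segment and $\mu(A)=1/80$. Suppose $\theta<\infty$. On $A$ we have $x,y\in[\frac1{20},\frac15]$, so
$$
\theta\,|\ln(x/y)|\le20\,\theta\,|x-y|\le\tfrac14,\qquad \frac{M_\theta(x,y)}{xy}\ge\frac1{\max\{x,y\}}\ge5.
$$
As $4\cosh^2(1/8)\le5$, formula (2) gives $\kappa\ge1+\theta$ on $A$. The area of $A$ is $1/(3200(1+\theta))$, hence $\mu(A)\ge1/3200$.

Lemma 2 therefore applies with $\varepsilon=h/3200$ and $L=3200$. Choose
$$
K=\big\lfloor\min\{1+\theta,\,T^{1/7}\}\big\rfloor,\qquad h=c_0(K/T)^{1/3}.
$$
The condition $h\le c_0/K^2$ holds because $K^7\le T$. Both terms in Lemma 2 are absolute constants times $K^{1/3}T^{2/3}$, and this quantity is at least $2^{-1/3}r_T(M_\theta)$.

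**Nash products.** Here we use a smooth version of the checkerboard of Cesa-Bianchi et al. [2023]. For an integer $K\ge1$, let $\delta=1/(20K)$, $v_k=0.4+(2k-1)\delta$, and $h=c_0/K$. Define
$$
\Phi_k(s,b)=h\,\psi\Big(\frac{s-v_k}\delta\Big)\,\psi\big(20(b-0.65)\big).
$$
The sets $\{\Phi_k>0\}$ are disjoint subsets of $Q$, and $|\partial_s\partial_b\Phi_k|\le400Kh\|\psi'\|_\infty^2\le1$.

The first marginal of $\mu$ gives mass at most $(2\delta)^\alpha$ to any interval of length $2\delta$. Hence $\Delta_k\le2h\delta^\alpha$. On the other hand, $\Phi_k(v_k-x,v_k+y)=h$ when $x\in(0,\delta/2]$ and $|v_k+y-0.65|\le1/40$. The second marginal has density at least $1/2$ on $(0,1]$, so
$$
\Delta_k(v_k,v_k)\ge h\Big(\frac\delta2\Big)^\alpha\cdot\frac1{40}\ge\frac{h\delta^\alpha}{80}.
$$
Lemma 2 applies with $L=160$ and $\varepsilon=h\delta^\alpha/80\ge c_0K^{-1-\alpha}/400$. Its two terms are at least absolute constants times $TK^{-1-\alpha}$ and $K^3$. Taking $K=\lfloor T^{1/(4+\alpha)}\rfloor$ gives the bound $c\,T^{3/(4+\alpha)}$.

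**A single price.** In either construction, take $K=1$ and $h=c_0$. Then $\varepsilon\ge c_0/3200$, and Lemma 2 gives linear regret. This completes the proof of Theorem 1. ∎

## 4 The upper bounds: one bit and two prices

**Theorem 2.** *For every objective $W$ and every $T\ge3$, there is an algorithm with one-bit feedback whose regret against every adaptive adversary is $O(r_T(W)\ln T)$. For $M_\theta$ with $\theta\in[1,\infty]$, regret $O(T^{5/7}(\ln T)^{2/7})$ is achievable. The implied constants are absolute.*

We first reduce regret minimization to a one-round estimation problem, and then solve that problem for each objective.

### 4.1 Learning from optimistic estimates

**Definition 1.** An *$(\varepsilon,V)$-procedure* on the grid $G$ receives a distribution $\pi$ on $G$, queries one random pair, and returns real numbers $\widehat F(p)$ for $p\in G$. For every $\pi$ and every $(s,b)$, the estimates and their means $F(p)=\mathbb E[\widehat F(p)]$ must satisfy:

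1. $F(p)\ge f(p)-\varepsilon$ for all $p\in G$;
2. $\sum_p\pi(p)\big(F(p)-f(p)\big)\le\varepsilon$;
3. $\mathbb E[\widehat F(p)^2]\le V$ for all $p\in G$.

> **Algorithm: Blind-Envelope**
>
> **Input:** a grid $G$ of size $n\ge2$ and an $(\varepsilon,V)$-procedure.
>
> **Initialization:** $\gamma=\min\{1,(V\ln n/T)^{1/3}\}$, $\ \eta=\gamma^2/V$, and $w_1\equiv1$.
>
> For $t=1,\dots,T$:
> 1. Let $\pi_t$ be proportional to $w_t$.
> 2. With probability $1-\gamma$, post a single price drawn from $\pi_t$ and set $X_t\equiv0$.
> 3. Otherwise, run the procedure on $\pi_t$ and set $X_t(p)=\eta\widehat F_t(p)/\gamma$.
> 4. Set $w_{t+1}(p)=w_t(p)\big(1+X_t(p)+X_t(p)^2\big)$.

The update factor is at least $3/4$, so the estimates may be negative or unbounded.

**Lemma 3.** *Blind-Envelope satisfies*
$$
R_T\le5(V\ln n)^{1/3}T^{2/3}+2\varepsilon T+T\,W(1,1/n).
$$

*Proof.* We may assume $V\ln n\le T$, since otherwise the bound exceeds $T$. Let $\mathbb E_t$ denote expectation given the earlier rounds and $(s_t,b_t)$, and set $\beta=\eta^2V/\gamma$. Then $\mathbb E_t[X_t(p)]=\eta F_t(p)$ and $\mathbb E_t[X_t(p)^2]\le\beta$.

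Let $Z=\sum_pw_{T+1}(p)$. By $\ln(1+x)\le x$ and property 2,
$$
\mathbb E\Big[\ln\frac Zn\Big]=\sum_t\mathbb E\Big[\ln\big(1+\langle\pi_t,X_t+X_t^2\rangle\big)\Big]\le\eta\sum_t\mathbb E\langle\pi_t,f_t\rangle+(\eta\varepsilon+\beta)T.\tag{5}
$$

For a lower bound on $Z$, define
$$
\Lambda(p)=\prod_{t=1}^T\frac{1-X_t(p)+X_t(p)^2}{\mathbb E_t[1-X_t(p)+X_t(p)^2]}.
$$
This variable is positive and has mean one. Each denominator is at most $\exp(-\eta F_t(p)+\beta)$. Since $(1+x+x^2)(1-x+x^2)\ge1$, property 1 gives, for every $p\in G$,
$$
\ln Z\ge\ln w_{T+1}(p)\ge\eta\sum_tf_t(p)-(\eta\varepsilon+\beta)T-\ln\sum_{p'\in G}\Lambda(p').
$$
Maximize over $p$ and take expectations. By Jensen's inequality, the last logarithm has expectation at most $\ln n$. Combining with (5),
$$
\mathbb E\Big[\max_{p\in G}\sum_tf_t(p)-\sum_t\langle\pi_t,f_t\rangle\Big]\le\frac{2\ln n}\eta+\frac{2\eta VT}\gamma+2\varepsilon T=4\gamma T+2\varepsilon T.
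$$
Rewards lie in $[0,1]$, so exploration costs at most another $\gamma T$. Claim 1 accounts for prices outside $G$. ∎

We will build procedures term by term, using the following *mixing rule*. Suppose $F=F^1+\dots+F^j$, and each $F^i$ has a one-query unbiased estimator with second moment at most $V_i$ at every price. Run one of these estimators, chosen uniformly at random, and multiply its output by $j$. The result is unbiased for $F$ and has second moment at most $j\sum_iV_i$.

We also need a partition of the grid adapted to $\pi$. A *cell* is a set of consecutive grid points, and its *width* is the distance between its extreme points.

**Claim 3 (Quantile cells).** *For any distribution $\pi$ on $G$ and any $\delta\in(0,1]$, the grid can be partitioned into $J\le4/\delta$ cells such that every cell with more than one point has width at most $\delta$ and $\pi$-mass at most $\delta$.*

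*Proof.* Start a cell at the leftmost unassigned point, and extend it as long as both bounds hold. Now enlarge every cell but the last by the next grid point. Each enlarged cell has width or mass greater than $\delta$. The enlarged cells have total width at most $1$ and total mass at most $2$. Hence $J\le1+3/\delta\le4/\delta$. ∎

### 4.2 The Rawlsian objective: extrapolating between quantiles

**Lemma 4.** *Let $W=M_\theta$ with $\theta\in[1,\infty]$. Let $1/\delta\ge2$ be an integer and $n=1/\delta^2$. Then there is a $(48\delta^2,\,580/\delta)$-procedure.*

*Proof.* Take the cells of Claim 3. Suppose that $p$ lies in a cell $C$ with leftmost point $a$ and width $\ell$. Put $a^-=a-\ell$ and $\lambda=(p-a)/\ell\in[0,1]$, with $\lambda=0$ if $\ell=0$. Define
$$
F(p)=(1+\lambda)f(a)-\lambda f(a^-)+4\ell D(p),\tag{6}
$$
where
$$
D(p)=z(a^-,a^-)+z(p,p)-2z(a^-,p).
$$
Thus $D(p)=1$ if exactly one of $a^-$ and $p$ lies in $[s,b]$, and $D(p)=0$ otherwise.

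*Optimism.* Let $E(p)=(1+\lambda)f(a)-\lambda f(a^-)-f(p)$, so that $F(p)-f(p)=E(p)+4\ell D(p)$. We have $E(a)=0$, and for $p>a$,
$$
E(p)=(p-a)\Big(\frac{f(a)-f(a^-)}\ell-\frac{f(p)-f(a)}{p-a}\Big).\tag{7}
$$
There are three cases.

- If both $a^-$ and $p$ lie in $[s,b]$, then $E(p)\ge0$, because $f$ is concave on $[s,b]$.
- If neither does, then $f(a^-)=f(p)=0$ and $E(p)=(1+\lambda)f(a)\ge0$.
- If exactly one does, then $D(p)=1$, and $E(p)\ge-4\ell$ because $f$ is $2$-Lipschitz.

In all cases $F(p)\ge f(p)$.

*Average bias.* The right derivative $f'$ vanishes outside $[s,b)$. On $[s,b)$ it is nonincreasing, with values in $[-2,2]$. Its total variation measure $\nu_0$ therefore has mass at most $2+4+2=8$. Let $\nu$ be $\nu_0$ plus an atom of mass $4$ at each of $s$ and $b$, so that $\nu(\mathbb R)\le16$.

Let $I_C=[a-\ell,a+\ell]$. The two slopes in (7) are averages of $f'$ over subintervals of $I_C$, so $E(p)\le\ell\,\nu_0(I_C)$. If $D(p)=1$, then $s$ or $b$ lies in $I_C$. Hence
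$$
F(p)-f(p)\le\ell\,\nu(I_C).
$$
Write $\ell_C$ for the width of $C$. Cells of positive width have mass at most $\delta$, so
$$
\sum_p\pi(p)\big(F(p)-f(p)\big)\le\delta\sum_C\ell_C\,\nu(I_C)=\delta\int\sum_{C:\,x\in I_C}\ell_C\;d\nu(x).
$$
The cells with $x\in I_C$ span disjoint subintervals of $[x-\delta,x+2\delta]$. The inner sum is thus at most $3\delta$, and the bias is at most $48\delta^2$.

*Second moment.* Expanding $D$ writes (6) as a sum of five terms. To estimate the first, choose one of the $J$ cells uniformly, draw $(x,y)\sim\mu$, and query $(a-x,a+y)$. Return $J(1+\lambda)$ times the observed bit for prices in that cell, and zero for all other prices. This is unbiased by (1), with second moment at most $4J$. The term $-\lambda f(a^-)$ is treated in the same way, with second moment at most $J$.

For each of the other three terms, choose a grid point $p$ uniformly and query the pair appearing in that term. Return $n$ times the value of the term at $p$, and zero elsewhere. The coefficients are at most $4\delta$, $4\delta$, and $8\delta$ in absolute value. Since $n\delta^2=1$, the second moments are at most $16$, $16$, and $64$.

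The mixing rule gives $V\le5(5J+96)\le580/\delta$. ∎

### 4.3 Finite inequality aversion: one query for all prices

For finite $\theta$, the truncated kernel has a small $L^2$ norm, so no cells are needed.

**Lemma 5.** *Let $W=M_\theta$ with $\theta<\infty$, and let $n=T\ge3$. Then there is a $\big(2/\sqrt T,\ (1+\theta)\ln^2T\big)$-procedure.*

*Proof.* Let $\tau=1/T$. Query a uniform point $(u,v)$ of $\mathcal U$. Return
$$
\widehat F(p)=\tfrac12\,\kappa(p-u,v-p)\,z(u,v)
$$
if $p-u\ge\tau$ and $v-p\ge\tau$, and return zero otherwise.

The mean $F(p)$ is the integral (1) restricted to $x,y\ge\tau$. The omitted set has $\mu$-mass at most $2M_\theta(\tau,1)\le2\sqrt\tau$. Thus $f-2\sqrt\tau\le F\le f$, which gives properties 1 and 2.

By (2) and $M_\theta\le\sqrt{xy}$, we have $\kappa(x,y)\le(1+\theta)e^{-\theta|\ln x-\ln y|}/\sqrt{xy}$. Substituting $\xi=-\ln x$ and $\zeta=-\ln y$,
$$
\mathbb E[\widehat F(p)^2]\le\frac{(1+\theta)^2}2\int_0^{\ln T}\!\!\int_0^{\ln T}e^{-2\theta|\xi-\zeta|}\,d\xi\,d\zeta\le\frac{(1+\theta)^2}2\,\ln T\,\min\Big\{\ln T,\frac1\theta\Big\}.
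$$
Use the first term of the minimum when $\theta\le1$, and the second when $\theta>1$. In both cases the result is at most $(1+\theta)\ln^2T$. ∎

### 4.4 Asymmetric Nash products: rounding the singularity

For $\alpha<\frac12$, the square of the seller's kernel has an integral that diverges polynomially. We integrate the kernel exactly to the left of the current cell, and round optimistically inside the cell.

**Lemma 6.** *Let $W=N_\alpha$, $n=T\ge3$, and $\delta=T^{-1/(4+\alpha)}$. Then there is a $\big(\delta^{1+\alpha},\ 27\,\delta^{2\alpha-1}\ln^2T\big)$-procedure.*

*Proof.* Let $\tau=1/T$ and $k_1(x)=\alpha x^{\alpha-1}$. Let $k_2(y)=(1-\alpha)y^{-\alpha}$ for $y\ge\tau$, and $k_2(y)=0$ otherwise. Define
$$
f_\tau(p)=\int_0^1k_2(v-p)\int_{-\infty}^pk_1(p-u)\,z(u,v)\,du\,dv.
$$
By (1), $0\le f-f_\tau\le\tau^{1-\alpha}\le T^{-1/2}\le\delta^{1+\alpha}$.

Take the cells of Claim 3. If $p$ lies in a cell with extreme points $a\le a'$, set
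$$
F(p)=\int_0^1k_2(v-p)\Big[\int_{-\infty}^ak_1(p-u)\,z(u,v)\,du+(p-a)^\alpha z\big(\min\{a',v\},v\big)\Big]dv.\tag{8}
$$

*Optimism and average bias.* We have $\int_a^pk_1(p-u)\,du=(p-a)^\alpha$. So $F$ is obtained from $f_\tau$ by replacing $z(u,v)$ with $z(\min\{a',v\},v)$ for $u\in[a,p]$. For $a\le u\le p\le v$,
$$
0\le z\big(\min\{a',v\},v\big)-z(u,v)\le\mathbb I\{a<s\le a'\}.
$$
Therefore $0\le F(p)-f_\tau(p)\le\delta^\alpha\,\mathbb I\{a<s\le a'\}$. At most one cell satisfies $a<s\le a'$. That cell is not a singleton, so its mass is at most $\delta$. Properties 1 and 2 follow.

*Second moment.* Split (8) into three terms. For each of them, draw $v$ uniformly from $[0,1]$, independently of the other choices. Note that $\mathbb E[k_2(v-p)^2]\le\int_\tau^1dy/y=\ln T$.

- *The integral over $u<a-\delta$.* Draw $u$ uniformly from $[0,1]$ and query $(u,v)$. For each $p$, return $k_1(p-u)k_2(v-p)z(u,v)$ if $u<a-\delta$, and zero otherwise. Since $\int_\delta^1k_1^2\le\delta^{2\alpha-1}\ln(1/\delta)$, the second moment is at most $\delta^{2\alpha-1}\ln^2T$.

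- *The integral over $a-\delta\le u<a$.* Choose a cell uniformly. Draw $u\in[a-\delta,a)$ with density $k_1(a-u)/\delta^\alpha$ and query $(u,v)$. For $p$ in the chosen cell, return
$$
J\delta^\alpha\,\frac{k_1(p-u)}{k_1(a-u)}\,k_2(v-p)\,z(u,v),
$$
and return zero elsewhere. The ratio is at most one because $k_1$ is decreasing. The second moment is thus at most $J\delta^{2\alpha}\ln T$.

- *The rounded term.* Choose a cell uniformly and query $(\min\{a',v\},v)$. For $p$ in that cell, return $J(p-a)^\alpha k_2(v-p)$ times the observed bit, and return zero elsewhere. The second moment is again at most $J\delta^{2\alpha}\ln T$.

Each estimator is unbiased for its term. Since $J\le4/\delta$, the mixing rule gives
$$
V\le3\delta^{2\alpha-1}(\ln^2T+8\ln T)\le27\,\delta^{2\alpha-1}\ln^2T.\qquad∎
$$

### 4.5 Proof of Theorem 2

We apply Lemma 3 to each of the three procedures.

For $M_\theta$ with $\theta\ge1$, use Lemma 4 with $1/\delta=\lceil(T/\ln T)^{1/7}\rceil$. Then
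$$
R_T\le5\Big(\frac{1160\ln(1/\delta)}\delta\Big)^{1/3}T^{2/3}+98\,\delta^2T=O\big(T^{5/7}(\ln T)^{2/7}\big).
$$
For $M_\theta$ with $\theta<\infty$, Lemma 5 gives
$$
R_T\le5(1+\theta)^{1/3}T^{2/3}\ln T+5\sqrt T.
$$
When $\theta<1$, the second bound is already $O(r_T(M_\theta)\ln T)$. When $\theta\ge1$, use the procedure with the smaller bound.

For $N_\alpha$, the value of $\delta$ in Lemma 6 satisfies
$$
\delta^{(2\alpha-1)/3}T^{2/3}=\delta^{1+\alpha}T=T^{3/(4+\alpha)}.
$$
Hence $R_T\le(15\ln T+2)\,T^{3/(4+\alpha)}+\sqrt T$. ∎

## 5 Conclusions and open problems

With two budget-balanced prices and one bit of feedback, fair bilateral trade can be learned against any adversary. For the objectives studied here, correlated i.i.d. valuations of bounded density are as hard as adaptive adversarial ones, up to a factor $\ln T$. The exponent depends on where the objective is singular. A kink at the equal split gives $5/7$, while a singularity $x^\alpha$ at zero utility gives $3/(4+\alpha)$.

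We leave open the exact logarithmic factors, and the rate for $N_\alpha$ with $\alpha<\frac12$ when the two agents are independent. It would also be interesting to express the minimax regret of a general concave objective directly in terms of the measure $\mu$.
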